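# On the Complexity of Anonymous Unit-Free Solutions of NTU-Games Defined by Multiple Objective Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nucleolus of a multiple objective linear program with $n$ objectives can be found from $2n$ linear programs, but it depends on the units of the objectives. In this article we study the cost of removing this dependence. We consider all single-valued solutions that are defined for every program, depend only on its NTU-game (equivalently, on its efficient frontier), and commute with renaming and separately rescaling the objectives.

We show that a method which sees the game only through linear programs needs $2^{\Omega(n)}$ of them to compute any such solution, for $n$ divisible by four. This holds even if the method is randomized and errs with probability $1/3$. Conversely, one efficient solution of this kind is obtained from $n2^{n+1}$ linear programs.

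Our main theorem concerns algorithms that read the whole program, with $n$ part of the input. Graph isomorphism and code equivalence reduce in randomized polynomial time to the computation of any such solution.

**Key Words:** Multiple Objective Linear Programs, NTU-games, Nucleolus, Scale Covariance, Computational Complexity.

## 1 Introduction

Ever since Nash (1950), solutions of games with non-transferable utility (NTU) have been expected not to depend on the unit in which each player's payoff is measured. The same requirement is natural for a multiple objective linear program (MOLP), where one objective may be measured in hours and another in tonnes.

Christensen, Lind and Tind (1996) brought the two subjects together. They associated an NTU-game with each MOLP and proved that its nucleolus is a single efficient point, is anonymous, and can be found from at most $2n$ linear programs. The nucleolus does, however, require a common unit for the objectives, which they regarded as a major drawback. This raises the question whether another solution of the same game keeps the advantages and avoids the drawback.

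The customary remedy is to divide each objective by its range over the efficient set, which requires the nadir point. Isermann and Steuer (1987) found the estimates given by payoff tables unreliable and asked for something better. See Korhonen, Salo and Steuer (1997) and Ehrgott and Tenfelde-Podehl (2003) for later proposals. Several particular unit-free constructions are known to be hard. Examples are optimization over the efficient set (see e.g. van Rossum and Dollevoet (2025)), averaging over all priority orders (Aziz, Brandt and Brill (2013)), and competitive division of chores (Kroer, Mehta and Nan (2026), Liu et al. (2026)). These results leave room for a different construction that is easy.

The aim of this article is to treat all constructions at once. Let $\sigma$ be any single-valued, anonymous and unit-free solution on the class of all games defined by MOLPs. Efficiency is not required. We prove that a method which learns about the game only through linear programs needs exponentially many of them to find $\sigma$. We then prove that a polynomial algorithm of any kind for $\sigma$ would give randomized polynomial algorithms for graph isomorphism and code equivalence. Both are worst-case results for a growing number of objectives. For efficient solutions that, like the nucleolus, choose from arbitrary payoff sets independently of irrelevant alternatives, we obtain NP-hardness on games without dummies. We know of no earlier lower bound that applies to every anonymous unit-free solution.

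Several ideas are borrowed from complexity theory. That symmetry can force many queries goes back to Rivest and Vuillemin (1976), and we use the sensitivity argument of Nisan (1991). Hardness of properties that depend only on the function computed by a circuit is studied by Borchert and Stephan (2000) and Impagliazzo et al. (2017). Our simulation of circuits by linear programs is related to Hrubeš (2020). In voting, Xia (2024) connects anonymous and neutral tie-breaking with graph isomorphism.

The article is organized as follows. Section 2 contains the definitions, and section 3 constructs a unit-free nucleolus. Section 4 presents an example which is used in section 5 to bound the number of linear programs. Section 6 deals with arbitrary payoff sets. In section 7 we derive games from Boolean circuits, and section 8 contains the main theorem.

## 2 Games and Solutions

Let $N=\{1,\dots,n\}$. For $y\in\mathbb R^N$ and $T\subseteq N$ put $y(T)=\sum_{i\in T}y_i$. Vectors are multiplied coordinatewise, and a permutation $\pi$ acts by $(\pi y)_{\pi(i)}=y_i$. A vector is *constant* if all its coordinates are equal.

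Consider the MOLP
$$\text{“max” } c^ix \ \text{ for } i\in N\qquad\text{s.t. } x\in\mathcal A,$$
where $\mathcal A$ is a non-empty polytope. Let $Z=\{(c^ix)_{i\in N}\mid x\in\mathcal A\}$ and $V=Z-\mathbb R^N_+$. In the NTU-game of Christensen et al. (1996) the characteristic set of a coalition $S$ is the projection of $V$ on $\mathbb R^S$. We therefore call $V$ itself the *game*. Two programs define the same game exactly when they have the same efficient payoffs.

A *solution* assigns to every game $V$ a point $\sigma(V)\in V$. It is

1. *anonymous* if $\sigma(\pi V)=\pi\sigma(V)$ for every permutation $\pi$ of $N$;
2. *unit-free* if $\sigma(aV+b)=a\sigma(V)+b$ for all $a,b\in\mathbb R^N$ with $a$ strictly positive.

The nadir point, whose coordinates are the worst efficient payoffs, is an anonymous unit-free solution in this sense. So is the vector of worst payoffs of any anonymous unit-free correspondence whose values are non-empty compact subsets of $V$.

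It is convenient to work with losses. If $z^*$ is the ideal point of $V$, we call $D=z^*-V$ its *loss set*. Loss sets are the polyhedra with recession cone $\mathbb R^N_+$ on which every coordinate has minimum zero. Finite intersections of loss sets are loss sets. We identify $D$ with the game $-D$ and write $\sigma(D)\in D$ for the selected loss vector. The *nucleolus* minimizes lexicographically the losses arranged in non-increasing order.

An *LP-method* knows $N$ and learns about $V$ only by submitting programs
$$\min f(z,v)\qquad\text{s.t. }(z,v)\in R,\quad z\in V. \tag{1}$$
Here $v$ is a vector of auxiliary variables, $f$ is linear and $R$ is a polyhedron. The answer is “infeasible”, “unbounded”, or the optimal value together with the optimal $z$ of least Euclidean norm. Programs may be of any size and may depend on earlier answers. All other computation is free.

Weighted sums, $\varepsilon$-constraint programs, goal programs and Tchebycheff programs have the form (1). An LP-method finds the nucleolus from $2n$ programs. It computes $z^*$ and then minimizes the sum of the $k$ largest losses for $k=1,\dots,n$, keeping earlier sums at their optimal values (see Ogryczak and Śliwiński (2006)).

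## 3 A Unit-Free Nucleolus

The following algorithm takes its units from the game itself.

*Step 1:* Compute the ideal point, and let $D$ be the loss set. For $i\in N$ let $u_i$ be the largest of the numbers
$$\min\{y_i\mid y\in D,\ y_S=0\},\qquad S\subseteq N\setminus\{i\},$$
infeasible programs being ignored. Put $I=\{i\mid u_i>0\}$.

*Step 2:* If $I=\emptyset$, select the ideal point and stop. Otherwise minimize lexicographically over $D$ the numbers $y_i/u_i$, $i\in I$, arranged in non-increasing order. Fix the resulting payoffs $z_I$.

*Step 3:* If $I\ne N$, repeat with the game $\{z_{N\setminus I}\mid (z_I,z_{N\setminus I})\in V\}$.

**Theorem 1:** *The algorithm defines an efficient, anonymous and unit-free solution. It is an LP-method using at most $n2^{n+1}$ programs.*

*Proof:* If $I=\emptyset$, feasibility of $y_S=0$ implies feasibility of $y_{S\cup\{i\}}=0$, so $0\in D$. Otherwise $z_I$ is, up to scaling, the nucleolus of a program with objectives $I$. It is therefore unique, and efficient in the projection of $V$ on $\mathbb R^I$. A payoff dominating the final one must thus agree with it on $I$, and efficiency follows by induction.

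Every step commutes with permutations and translations. Multiplying objective $i$ by $a_i$ multiplies $u_i$ by $a_i$, so the solution is unit-free. A round with $j$ players uses at most $j2^{j-1}+2j$ programs, and these numbers sum to at most $n2^{n+1}$. □

## 4 An Example

In this section and in sections 5, 7 and 8, $\sigma$ is an arbitrary anonymous unit-free solution.

Split $N$ into halves $N_1,N_2$ of equal size. For $h>1$ define
$$s_i=1/h\quad(i\in N_1),\qquad s_i=h\quad(i\in N_2). \tag{2}$$

**Lemma 2:** *Let $B$ be a loss set that is invariant under all permutations, with $0\notin B$, and let $U=B\cap sB$. Then $\sigma(B)$ is constant. For some $\alpha>0$, the vector $\sigma(U)$ equals $\alpha$ on $N_1$ and $h\alpha$ on $N_2$.*

*Proof:* By anonymity $\sigma(B)$ is constant, and $\sigma(U)$ takes one value $\alpha$ on $N_1$ and one value $\beta$ on $N_2$. Let $\tau$ exchange the halves. Then $\tau U=B\cap s^{-1}B$, so $s(\tau U)=U$. Hence $\sigma(U)=s(\tau\sigma(U))$, which gives $\beta=h\alpha$. Finally $\alpha>0$, because $0\notin U$. □

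For instance, let $n=h=4$ and let $B$ require any three losses to sum to at least one. The nucleolus selects the losses $(\frac13,\frac13,\frac13,\frac13)$ in both $B$ and $U$. An efficient $\sigma$ selects the same point in $B$, but it must select $(\frac16,\frac16,\frac23,\frac23)$ in $U$. Thus $\sigma$ has to react to the inequalities of $sB$, although none of them is binding at the former solution.

## 5 The Number of Linear Programs

We first observe that a single program reveals little about the game.

**Lemma 3:** *Let the loss set $D$ be given by $y\ge0$ and a finite list of inequalities. For each program (1) there is a certificate, consisting of at most one point of $D$ and at most $n$ inequalities from the list, with the following property. Every loss set that contains the point and satisfies the inequalities gives the same answer as $D$.*

*Proof:* If the program is unbounded, a feasible point suffices, since all loss sets have the same recession cone.

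Otherwise let $C$ be the set of $y\ge0$ that would improve on the answer. For an infeasible program these are the $y$ with $(-y,v)\in R$ for some $v$. For a program with an optimum they are the $y$ that allow a smaller value, or the same value with a smaller norm. The set $C$ is convex and disjoint from $D$.

By Helly's theorem, a subfamily of at most $n+1$ sets among $C$ and the listed half spaces has empty intersection. It includes $C$, since $D\ne\emptyset$. Take its other members, together with the optimal point if there is one. □

Now let $n$ be divisible by four, let $h\ge n$ in (2), and put
$$B=\{y\ge0\mid y(T)\ge1\text{ whenever }|T|=3n/4\}.$$
We call the inequalities $\sum_{i\in T}y_i/s_i\ge1$ that define $sB$ *cuts*. For a set $K$ of cuts, $B\cap K$ denotes the part of $B$ that satisfies them.

Every $y\in B$ has at least $n/4$ coordinates of size at least $1/n$. Every cut has at least $n/4$ coefficients equal to $h$. The cut holds at $y$ if these two sets of coordinates meet. Hence, for a fixed $y\in B$, a fixed cut $c$ and a uniformly random permutation $\pi$,
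$$\Pr[\,y\text{ violates }\pi c\,]\le(3/4)^{n/4}. \tag{3}$$

**Theorem 4:** *Let $\sigma$ be anonymous and unit-free, and let $n$ be divisible by four. Suppose a randomized LP-method submits at most $q$ programs and, for every game with $n$ players, returns $\sigma$ with probability at least $2/3$. Then*
$$q\ \ge\ \frac{(4/3)^{n/8}}{6\sqrt n}. \tag{4}$$

*Proof:* Take $h=n$. We compare runs that use the same random bits. If two games have different solutions, their runs differ with probability at least $1/3$.

By Lemma 2 there is an inclusion-minimal set $K$ of cuts for which $\bar y=\sigma(B\cap K)$ is not constant. Deleting any one cut from $K$ changes the solution. By Lemma 3, the deletion can change the run only if the cut belongs to one of the certificates of the run on $B\cap K$. So each cut of $K$ occurs in these certificates with probability at least $1/3$. They contain at most $nq$ inequalities, and therefore
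$$|K|\le3nq.$$

Next add the inequalities $\pi K$ for a random $\pi$. By Lemma 3 the run is unchanged unless one of its at most $q$ certificate points violates one of them. By (3), this has probability at most
$$\eta=3nq^2(3/4)^{n/4}.$$
Call $\pi$ *harmless* if $\sigma(B\cap K\cap\pi K)=\bar y$. It follows that all but a fraction $3\eta$ of the permutations are harmless.

If both $\pi$ and $\pi^{-1}$ are harmless, anonymity gives
$$\pi\bar y=\pi\,\sigma(B\cap K\cap\pi^{-1}K)=\sigma(B\cap\pi K\cap K)=\bar y.$$
The permutations fixing $\bar y$ form a proper subgroup, which contains at most half of all permutations. Hence $6\eta\ge1/2$, and this is (4). □

For deterministic methods, approximation does not help.

**Theorem 5:** *Let $\sigma$ and $n$ be as in Theorem 4, and let $\kappa\ge1$. Suppose a deterministic LP-method submits at most $q$ programs and, for every loss set $D$ with $n$ players, returns a vector $\hat y$ with $\sigma(D)/\kappa\le\hat y\le\kappa\,\sigma(D)$. Then (4) holds.*

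*Proof:* Take $h\ge n$ with $h>\kappa^4$, and let $\hat y$ be the output on $B\cap sB$. By Lemma 2,
$$\hat y_j>\kappa^2\hat y_i\qquad(i\in N_1,\ j\in N_2). \tag{5}$$
Let $K$ consist of the at most $nq$ cuts in the certificates of this run. By Lemma 3 and (3), the output on $B\cap K\cap\pi K$ is also $\hat y$, except for a fraction at most $\eta=nq^2(3/4)^{n/4}$ of the permutations.

If neither $\pi$ nor $\pi^{-1}$ is exceptional, then $\hat y$ approximates both $y'=\sigma(B\cap K\cap\pi^{-1}K)$ and $\pi y'$. Thus $\hat y_{\pi(i)}\le\kappa y'_i\le\kappa^2\hat y_i$ for all $i$, and (5) yields $\pi N_1=N_1$. At most half of the permutations have this property. So $2\eta\ge1/2$, which implies (4). □

## 6 Solutions for Arbitrary Payoff Sets

From here on, algorithms receive a rational MOLP explicitly, and $n$ is part of the input.

We need a supply of small programs. A *description* of a set $D\subseteq\mathbb R^N_+$ is a finite system of rational linear inequalities in $y$ and auxiliary variables that includes $y\ge0$ and has projection $D$. A description of a loss set yields, in polynomial time, an MOLP with that loss set. Indeed, every vertex of $D$ has a preimage of polynomial encoding length. We may therefore bound all variables by a number of polynomial encoding length and use the objectives $-y_i$.

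A *$(\min,+)$-function* is built from non-negative rational multiples of the coordinates by a sequence of minima and sums, where intermediate results may be reused. For such an $f$, the set $\{y\ge0\mid f(y)\ge\theta\}$ has a description with one variable for each step. One writes $v\le v'+v''$ for a sum, and $v\le v'$, $v\le v''$ for a minimum.

Christensen et al. (1996) define the nucleolus for every pair $(V,X)$, where the *payoff set* $X\subseteq V$ is a non-empty polytope. A rule $\psi(V,X)\in X$ is anonymous and unit-free if it commutes with the transformations of section 2, applied to $V$ and $X$ together. It is *independent of irrelevant alternatives* if
$$\psi(V,X)\in X'\subseteq X\quad\text{implies}\quad\psi(V,X')=\psi(V,X).$$
This holds whenever $\psi$ selects the unique best point of $X$ in an order determined by the game.

Player $i$ is a *dummy* if setting $y_i=0$ never leads out of the loss set. In a game without dummies all nadir losses are positive. Using them as units for the nucleolus gives a rule with all the properties assumed in the next theorem.

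**Theorem 6:** *Let $\psi$ select an efficient point of $X$ for every game $V$ without dummies and every payoff set $X$. Suppose $\psi$ is anonymous, unit-free and independent of irrelevant alternatives. If $\psi$ is computable in polynomial time, then* P = NP.

*Proof:* Let $\varphi_0,\varphi_1$ be non-empty conjunctions of non-empty clauses in the same variables. The players are the literals and two further players $a,b$. Put
$$f_j(y)=2\sum_{c\in\varphi_j}\ \min_{\ell\in c}y_\ell .$$
Define $D$ by $y\ge0$, by $y_\ell+y_{\neg\ell}\ge1$ for all literals, and by
$$y_a+f_0\ge1,\qquad y_b+f_0\ge1,\qquad y_a+f_1\ge1,\qquad y_b/4+f_1\ge1.$$
The literals with $y_\ell<1/2$ can all be made true together. So if $\varphi_j$ is unsatisfiable, then $f_j\ge1$ and its two inequalities are redundant. If $\varphi_j$ is satisfiable, then $f_j$ vanishes somewhere on $D$, and there are no dummies.

Consider payoff sets in which every literal has loss 1, and record only $(y_a,y_b)$. We use the idea behind an impossibility theorem of Roth (1977).

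If only $\varphi_0$ is satisfiable, $D$ is symmetric in $a$ and $b$. Then $\psi$ selects $(1,1)$ from $\operatorname{conv}\{(2,0),(0,2),(2,2)\}$. If only $\varphi_1$ is satisfiable, $D$ becomes symmetric when $y_b$ is divided by 4. Then $\psi$ selects $(\frac12,2)$ from $\operatorname{conv}\{(1,0),(0,4),(1,4)\}$. Both triangles contain the segment joining these two points. Hence the choice from this segment identifies the satisfiable formula whenever there is exactly one.

Now proceed as in Selman (1979). Given $\varphi$, compare $\varphi\wedge x_1$ with $\varphi\wedge\neg x_1$, keep the indicated formula, and go on to the next variable. If the algorithm indicates neither within its time bound, keep either one. Satisfiability is preserved at every step, so $\varphi$ is satisfiable exactly when the final assignment satisfies it. □

## 7 NTU-Games Defined by Circuits

We return to the solution $\sigma$, for which no independence property is assumed. We shall construct small programs from Boolean circuits in such a way that the game depends only on the function computed by the circuit. Circuits consist of NOT gates and binary AND gates.

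**Lemma 7:** *Let $Q$ and $K_w$, $w\in\Omega\subseteq\{0,1\}^l$, be loss sets, and put $Q'=Q\cap\bigcap_{w\in\Omega}K_w$. Suppose we are given descriptions of $Q$ and $Q'$, a rational $\theta>0$, and $(\min,+)$-functions $p_{j,0},p_{j,1}$ for $j=1,\dots,l$, such that*
$$p_{j,w_j}(y)\ge\theta,\qquad p_{j,1-w_j}(y)<2^{-L}\theta \tag{6}$$
*for all $j$, all $w\in\Omega$ and all $y\in Q\setminus K_w$. Then, for any circuit $C$ with $l$ inputs and at most $L$ gates, a description of*
$$Q_C=Q\cap\bigcap_{w\in\Omega,\ C(w)=1}K_w$$
*can be constructed in time polynomial in the size of these data.*

*Proof:* Attach a pair of $(\min,+)$-functions to every node of $C$. Input $j$ gets $(p_{j,0},p_{j,1})$. A NOT gate exchanges the two functions. An AND gate with incoming pairs $(f_0,f_1)$ and $(g_0,g_1)$ gets $(f_0+g_0,\ \min\{f_1,g_1\})$.

Let $y\in Q\setminus K_w$, and list the gates in order of evaluation. By induction, at the $i$th gate the function indexed by the value of the gate on $w$ is at least $\theta$ at $y$, and the other is less than $2^{i-L}\theta$. So the function $F$ with index 0 at the output satisfies $F(y)\ge\theta$ exactly when $C(w)=0$.

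By (6) the sets $Q\setminus K_w$ are pairwise disjoint. Hence
$$Q_C=Q'\cup\{y\in Q\mid F(y)\ge\theta\}.$$
We have descriptions of both sets on the right, and we combine them as in Balas (1998). Write $y=y^1+y^2$ and $\lambda_1+\lambda_2=1$ with $\lambda\ge0$. Require $y^i$ to satisfy the $i$th description with its right-hand sides multiplied by $\lambda_i$. The projection of this system contains the union, and it is contained in the convex hull of the union plus $\mathbb R^N_+$. Both equal $Q_C$, since $Q_C$ is a loss set. □

We shall use that the sum $\mu_{i,k}$ of the $k$ smallest of $y_1,\dots,y_i$ is a $(\min,+)$-function of polynomial size. This follows from the recursion $\mu_{i,k}=\min\{\mu_{i-1,k},\ \mu_{i-1,k-1}+y_i\}$. A family of $k$-subsets of $\{1,\dots,m\}$ is *given by a circuit* if it consists of the $k$-sets whose incidence vectors the circuit accepts.

**Lemma 8:** *Let $\nu,\rho,L$ be positive integers and $m=4\nu\rho$. With an oracle for $\sigma$, one can set up and run one of the following two procedures in time polynomial in $m$ and $L$, knowing which one it is.*

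*(A) Given a circuit with $\nu$ inputs and at most $L$ gates, the procedure rejects if the circuit is unsatisfiable and accepts if it has exactly one satisfying input.*

*(B) Given a family $\mathcal F$ of $k$-subsets of $\{1,\dots,m\}$ by a circuit with at most $L$ gates, the procedure computes $P(\mathcal F)\in\{0,1\}$. Here $k$ is a known integer with $\rho/2\le k\le m-\rho$. The value $P(\mathcal F)$ depends only on the family and is invariant under permutations of $\{1,\dots,m\}$. It is 0 for the empty family and 1 for the family of all $k$-sets.*

*Proof:* Take $n=2m$, $r=m-\rho$ and $\varepsilon=2^{-L-1}$, and let $h=\varepsilon^{-m}$ in (2). For $t\le r$ put
$$B_t=\{y\ge0\mid y(N\setminus E)\ge\varepsilon^{|E|}\text{ whenever }|E|\le t\}.$$
Sums of smallest coordinates give descriptions of polynomial size for $B_t$ and $sB_t$. Let $\Phi(D)=0$ if $\sigma(D)$ is constant, and $\Phi(D)=1$ otherwise. Then $\Phi$ is invariant under permutations, and by Lemma 2
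$$\Phi(B_r)=0,\qquad\Phi(B_r\cap sB_r)=1.$$
One call of the oracle decides between the following two cases.

*Case 1: $\Phi(B_r\cap sB_\rho)=1$.* Partition $N$ into groups $G_{j,0},G_{j,1}$, $j=1,\dots,\nu$, each of size $4\rho$. For $w\in\{0,1\}^\nu$ put $W=\bigcup_jG_{j,w_j}$. Let $K_w$ be the image of $sB_\rho$ under a permutation taking $N_2$ to $W$. With $Q=B_r$ we have $\Phi(Q)=0$ and $\Phi(Q\cap K_w)=1$ for every $w$. So accepting $C$ when $\Phi(Q_C)=1$ is a procedure of type (A), provided that Lemma 7 applies.

Let $p_{j,b}$ be the sum of the $3\rho$ smallest coordinates in $G_{j,b}$, and let $\theta=\varepsilon^r/2$. If $y\in Q\setminus K_w$, there is a set $E$ with $|E|\le\rho$ and
$$y(N\setminus(W\cup E))<1/h\le\varepsilon^{r+1}=2^{-L}\theta.$$
At least $3\rho$ members of $G_{j,1-w_j}$ lie outside $W\cup E$, so $p_{j,1-w_j}(y)<2^{-L}\theta$. Next let $F\subseteq G_{j,w_j}$ have $3\rho$ members. Then $(W\cup E)\setminus F$ has at most $r$ members, so $y\in B_r$ gives
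$$y(F)+y(N\setminus(W\cup E))\ge\varepsilon^r .$$
Hence $y(F)\ge\theta$, and (6) holds.

It remains to describe $Q'$. Let $g_{j,b,e}$ be the sum of the $8\rho-e$ smallest of the numbers $y_i/h$ $(i\in G_{j,b})$ and $hy_i$ $(i\in G_{j,1-b})$. Then $Q'$ is the part of $Q$ where
$$\min_{e_1+\dots+e_\nu=e}\ \sum_{j=1}^{\nu}\min\{g_{j,0,e_j},\,g_{j,1,e_j}\}\ \ge\ \varepsilon^e\qquad(e=0,\dots,\rho),$$
the $e_j$ being non-negative integers. By recursion on $j$, the left-hand sides are $(\min,+)$-functions of polynomial size.

*Case 2: $\Phi(B_r\cap sB_\rho)=0$.* Write $\tilde y_i=y_i/s_i$. We pass from $B_r\cap sB_\rho$ to $B_r\cap sB_r$ by adding the inequalities
$$\tilde y(N\setminus E)\ge\varepsilon^{|E|},\qquad\rho<|E|\le r. \tag{7}$$
Add them in classes with fixed $t_1=|E\cap N_1|$ and $t_2=|E\cap N_2|$, in non-decreasing order of $t=t_1+t_2$. Each class amounts to one lower bound on a sum of smallest coordinates from $N_1$ plus a sum of smallest coordinates from $N_2$. So all intermediate sets have descriptions of polynomial size, and we can find a class that changes $\Phi$ from 0 to 1.

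Let $Q$ and $Q'$ be the sets just before and after this class is added. Put $k=\max\{t_1,t_2\}$, so that $\rho/2\le k\le m-\rho$. Identify a half $N_*$ in which the maximum is attained with $\{1,\dots,m\}$. For a $k$-set $T\subseteq N_*$, let $K_T$ be given by $y\ge0$ and those inequalities (7) with $|E|=t$ and $E\cap N_*=T$. Define
$$P(\mathcal F)=\Phi\Big(Q\cap\bigcap_{T\in\mathcal F}K_T\Big).$$
A permutation $\pi$ of $N_*$ preserves $Q$ and maps $K_T$ to $K_{\pi T}$. So $P$ has the properties listed in (B).

To compute $P$ we verify (6) for incidence vectors, with $\theta=\varepsilon^{t-1}/2$. For $i\in N_*$ let $p_{i,1}=\tilde y_i$, and let $p_{i,0}$ be the sum of the $n-t$ smallest $\tilde y_j$ with $j\in N\setminus\{i\}$. If $y\in Q\setminus K_T$, there is a set $E$ with $|E|=t$, $E\cap N_*=T$ and
$$\tilde y(N\setminus E)<\varepsilon^t=2^{-L}\theta.$$
Since $Q\subseteq sB_{t-1}$, the inequality for $E\setminus\{j\}$ gives $\tilde y_j\ge\varepsilon^{t-1}-\varepsilon^t\ge\theta$ for every $j\in E$.

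For $i\in T$ we thus have $p_{i,1}\ge\theta$ and $p_{i,0}\le\tilde y(N\setminus E)<2^{-L}\theta$. For $i\in N_*\setminus T$ we have $p_{i,1}<2^{-L}\theta$. In that case any $n-t$ players other than $i$ include a member of $E$, so $p_{i,0}\ge\theta$. Hence Lemma 7 applies. □

## 8 The Complexity of Unit-Free Solutions

An *orbit problem* is specified as follows. For each $d\ge2$ there is a set of binary strings of a common length, polynomially bounded in $d$. The symmetric group $S_d$ acts on this set, and the action is computable in polynomial time. Given $d$ and two strings $\xi,\xi'$ from the set, one must decide whether $\pi\xi=\xi'$ for some $\pi\in S_d$.

Graph isomorphism is the orbit problem for adjacency matrices. Permutation equivalence of linear codes over a fixed finite field is the orbit problem for generator matrices in reduced row echelon form, padded with zero rows. We know of no polynomial algorithm, deterministic or randomized, for either. See Babai (2016) and Horlemann et al. (2026).

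We use the following result of Valiant and Vazirani (1986). To a circuit with $\nu$ inputs one can add, in randomized polynomial time, $O(\nu)$ linear equations modulo 2 on the inputs, so that a satisfiable circuit is left with exactly one satisfying input with probability at least $1/(8\nu)$.

We are now ready for the main result.

**Theorem 9:** *Let $\sigma$ be any anonymous unit-free solution. Every orbit problem can be decided in randomized polynomial time, with one-sided error, using an oracle that returns $\sigma$ for rational MOLPs. In particular, if $\sigma$ is computable in polynomial time, then graph isomorphism and permutation equivalence of linear codes over any fixed finite field belong to* RP.

*Proof:* Let $\nu$ be the least power of two with $\nu\ge d^2$, and put
$$M=32\nu^2,\qquad\rho=(\nu^2M)^2,\qquad m=4\nu\rho.$$
All circuits below have size bounded by a polynomial in $d$, whatever the value of $k$, and none of them depends on $L$. Let $L$ be such a bound, and apply Lemma 8.

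There is a circuit with $\nu$ inputs that accepts exactly the encodings of the permutations $\pi$ with $\pi\xi=\xi'$. Let $C$ be obtained from it by adding the random equations. It suffices to have a test that always rejects an unsatisfiable $C$, and accepts a uniquely satisfiable $C$ with probability at least $1/2$. Then $O(\nu)$ independent repetitions decide the problem. Procedure (A) is such a test, so assume that we have procedure (B).

An *array* is a $d\times M$ matrix with entries in $\{1,\dots,m\}$. A $k$-set $T$ turns each row into a binary *pattern*, which records which entries belong to $T$. We say that $T$ *separates* the array if the $d$ patterns are distinct. Fix arrays $R_1,\dots,R_\nu$ whose $\nu dM$ entries are all different. Let $\mathcal B$ be the family of $k$-sets that separate none of them, and compute $P(\mathcal B)$.

*Case 1: $P(\mathcal B)=0$.* We compute a canonical member of the orbit of $\xi$.

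Let $\pi\in S_d$ act on $\{1,\dots,m\}$ by moving the entries in row $i$ of each fixed array to the same columns of row $\pi(i)$, leaving all other elements in place. This action preserves $\mathcal B$. For $T\notin\mathcal B$ take the first array that $T$ separates, and let $\pi_T(i)$ be the lexicographic rank of the pattern of row $i$ in that array. Then $\pi_T\in S_d$ and
$$\pi_{\pi T}\circ\pi=\pi_T. \tag{8}$$

Read strings of the length $l$ of $\xi$ as integers. For $0\le\gamma\le2^l$ put
$$\mathcal F(\xi,\gamma)=\mathcal B\cup\{T\notin\mathcal B\mid\pi_T\xi<\gamma\}.$$
This family is given by a circuit of polynomial size. By (8) we have $\mathcal F(\pi\xi,\gamma)=\pi\mathcal F(\xi,\gamma)$. Hence the function $\gamma\mapsto P(\mathcal F(\xi,\gamma))$ depends only on the orbit of $\xi$.

This function is 0 at $\gamma=0$ and 1 at $\gamma=2^l$. Bisection, always keeping value 0 at the lower end and value 1 at the upper end, finds an integer $\gamma(\xi)$ with value 0 whose successor has value 1. The result depends only on the orbit of $\xi$. The two families differ, so $\gamma(\xi)=\pi_T\xi$ for some $T$, and $\gamma(\xi)$ belongs to that orbit. Therefore $\xi$ and $\xi'$ lie in the same orbit exactly when $\gamma(\xi)=\gamma(\xi')$.

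*Case 2: $P(\mathcal B)=1$.* We construct the required test by hiding a copy of $\mathcal B$ at the satisfying input of $C$.

To each non-empty binary string $u$ of length at most $\nu$ attach a uniformly random array $R(u)$, in such a way that any $m+2$ of these arrays are independent. Since $m$ is a power of two, this can be done by evaluating a random polynomial of degree at most $m+1$ over the field with $m^{dM}$ elements at distinct points encoding the strings. Then $R(u)$ is computable from $u$ in polynomial time.

Fix a $k$-set $T$ and put $p=k/m$. Then $2p(1-p)\ge\min\{p,1-p\}\ge1/(8\nu)$. So $T$ fails to separate a given $R(u)$ with probability at most
$$d^2\Big(1-\frac1{8\nu}\Big)^M\le\nu e^{-4\nu}\le2^{-\nu-2}.$$
There are fewer than $2^{\nu+1}$ strings. The probability that some $k$-set fails to separate $R(u)$ for $m+2$ different strings $u$ is therefore at most
$$2^m\big(2^{\nu+1}\,2^{-\nu-2}\big)^{m+2}=1/4. \tag{9}$$

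Define a family $\mathcal F_C$ by the following procedure. Given $T$, start with a list containing the empty string. In each of $\nu$ rounds, replace every listed string by those of its two one-bit extensions $u$ for which $T$ does not separate $R(u)$. Reject if the list ever has more than $m+1$ members. Otherwise accept exactly when the final list contains a string that satisfies $C$. The procedure takes polynomial time, so $\mathcal F_C$ is given by a circuit of polynomial size.

If $C$ is unsatisfiable, then $\mathcal F_C$ is empty and $P(\mathcal F_C)=0$.

Suppose instead that $w$ is the only satisfying input. The arrays of its $\nu$ non-empty prefixes have $\nu dM\le\sqrt\rho$ independent entries. These are all different except with probability at most $\rho/(2m)<1/4$. By (9), with probability at least $1/2$ they are all different and no list ever becomes too long. In that event $\mathcal F_C$ consists of the $k$-sets that separate none of these $\nu$ arrays. It is then the image of $\mathcal B$ under a permutation of $\{1,\dots,m\}$, and $P(\mathcal F_C)=1$.

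Thus accepting when $P(\mathcal F_C)=1$ is the required test. □

## 9 Concluding Remarks

We have examined what it costs to give up the common unit required by the nucleolus. Three points about the scope of the results should be noted.

First, the assumptions of Theorems 4 and 9 are needed together. If units may matter, the nucleolus uses $2n$ programs. If names may matter, lexicographic maximization uses $n$, and a random priority order restores anonymity at the price of single-valuedness. If dominated alternatives may matter, one can divide each non-constant objective by its range over $\mathcal A$ and obtain the nucleolus from $3n$ programs. On the other hand, feasibility of $\sigma(D)$ was used only to ensure that $\sigma(D)\ne0$ when $0\notin D$. The theorems therefore also cover every anonymous unit-free estimate of the nadir losses that depends only on the game and has this property.

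Secondly, the hard programs have many objectives and many alternative optima. For fixed $n$ the algorithm of section 3 is polynomial. If every objective has a unique optimal payoff vector, the payoff table provides suitable units. Our results show that no cheap treatment of ties extends this to all programs while keeping the axioms.

Finally, two questions remain open. We have not determined the best base of the exponential between Theorems 1 and 4. Nor do we know whether the NP-hardness of Theorem 6 holds for every anonymous unit-free solution.
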